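# The Storage Cost of Second-Order Stochastic Approximation: A Sharp Tradeoff for Ill-Conditioned Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Second-order stochastic approximation stores an estimate of the Hessian matrix in order to become insensitive to the conditioning of the loss. This paper determines how much of that storage is needed in a basic gradient-free problem: reducing by a constant factor the excess value of a quadratic loss in $p$ dimensions, with condition number at most $\kappa$, from loss measurements with multiplicative noise. The Hessian occupies on the order of $p^2\log\kappa$ bits. Suppose that an algorithm keeps $M=\mu p^2\log\kappa$ bits between measurements, where $\mu$ is below a small constant and $M$ exceeds both $p^{2+\delta}$ (for a fixed $\delta>0$) and a constant multiple of $p\log\kappa$. Under mild conditions on the noise law, the optimal number of measurements for large $p$ is shown to be $(p\log\kappa)^{\Theta(1/\sqrt\mu)}$. The lower bound covers all randomized algorithms, and the upper bound is attained by a nested second-order recursion. Consequently, when $\log\kappa\ge p^\delta$, a cost polynomial in $p$ and $\log\kappa$ is possible if and only if the storage is a constant fraction of that of the full Hessian. When $\log\kappa\ge p^{1+\delta}$, methods that keep a bounded number of vectors, such as iterate averaging and diagonal scaling, need a number of measurements exponential in $\sqrt p$.**

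***Index Terms*—Adaptive estimation, gradient-free optimization, Hessian estimation, lower bounds, memory constraints, stochastic approximation.**

## I. Introduction

Stochastic approximation (SA) can be accelerated in two well-known ways. One is to average the iterates of a first-order recursion (Polyak and Juditsky [12]; Dippon and Renz [7]), which requires a few vectors of storage. The other is to estimate the Hessian and take Newton-type steps, which requires a $p\times p$ matrix. The adaptive simultaneous perturbation method of Spall [15] made the second approach practical by updating the Hessian estimate from four loss measurements per iteration. Covariance matrix adaptation [8] and Hessian-shaped perturbations [18] also carry a full matrix.

The asymptotic distribution does not explain what the matrix is for, since averaging attains the same limit. Spall [15] argues that the benefit appears in finite samples, through insensitivity to the scaling of the parameters. He also suggests keeping only the diagonal of the estimate when $p$ is very large. These remarks raise a question about all algorithms: how much must be stored if the cost of optimization is to be nearly independent of the conditioning?

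We answer this question for severely ill-conditioned quadratic losses measured with multiplicative noise. This is the noise that arises when a mean-square error is measured through one squared output error. Write the storage as $M=\mu p^2\log\kappa$ bits, so that $\mu$ is, up to a constant, the fraction of the Hessian that fits in memory. For small $\mu$ and large $p$, and for $M$ above both $p^{2+\delta}$ and a constant multiple of $p\log\kappa$, the optimal number of measurements is

$$(p\log\kappa)^{\Theta(1/\sqrt\mu)}. \tag{1.1}$$

In this range, no diagonal, low-rank, sketched, or averaged scheme can save more than a constant factor in storage and keep a polynomial cost. The range requires $\log\kappa\ge p^\delta/\mu$. Thus (1.1) concerns the price of being free of the condition number, and does not describe moderately conditioned problems.

Let us review the closest earlier work. Woodworth and Srebro [16] asked for the tradeoff between memory and queries in convex optimization. Marsden *et al.* [9], Chen and Peng [4], and Menart *et al.* [10] show that subquadratic memory raises the number of subgradient queries for nonsmooth convex functions by a polynomial factor. For streaming regression, Dagan *et al.* [5] give quadratic space bounds when only about $p$ equations are available. Sharan *et al.* [14] and the preprint [11] show that limited memory increases the dependence on the required accuracy. Sharan *et al.* also conjecture a polynomial penalty in the condition number when that number is polynomial in $p$, a range not treated here.

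Stronger separations are known for feasibility problems. Blanchard [2] proves lower bounds polynomial in the reciprocal accuracy, and Yu and Blanchard [17] obtain exponential tradeoffs at high accuracy. These results concern separation oracles. As noted in [2], they do not carry over to the minimization of a convex function. In the other direction, the recursive cutting-plane method of Blanchard *et al.* [3] uses a fraction $\mu$ of the usual storage at a cost whose exponent is of order $1/\mu$. Here the loss is one fixed quadratic, the noise variables are i.i.d., and the bounds match at the smaller exponent $1/\sqrt\mu$.

Several of our tools come from this literature. The principle that a vector nearly annihilated by a random matrix is expensive to remember is from [5] and [9]. Nested levels and nested time intervals are from [2], and recursion over blocks of coordinates is from [3]. We also use the basis exchange of Awerbuch and Kleinberg [1], conjugate directions in the manner of Powell [13], and a random change of basis to order the scales of a matrix (Demmel *et al.* [6]). Three further ideas yield the sharp exponent. First, a coding argument shows that each additional group of digits at one level requires new work at the preceding level. Second, all levels are charged to one storage budget, even if the algorithm reallocates its memory over time. Third, a precision count shows that the blocks of the algorithm can share $O(\log\kappa)$ digits.

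Section II gives the model and the algorithm. Section III states the lower bound, and Section IV gives the matching upper bound and its consequences. Section V contains concluding remarks. Proofs are in Appendix A, and Appendix B discusses the conditions.

## II. The Nested Second-Order Approach: Model, Methodology, and Implementation Issues

### A. Measurements and Storage

Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean or spectral norm. We use the following conditions on the loss and the measurements.

- C.1: $L(\theta)=1+(\theta-\theta^*)^TH(\theta-\theta^*)$ on $R^p$, where $H$ is symmetric, $I\le H\le\kappa I$, and $\|\theta^*\|\le1$. Both $H$ and $\theta^*$ are unknown.
- C.2: The $t$th measurement is $y_t=L(\theta_t)\xi_t$, where the $\xi_t$ are i.i.d. and independent of the algorithm's randomness.

An *$M$-bit algorithm* has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed. It chooses $\theta_t$ as a function of $s_t$, and $s_{t+1}$ as a function of $(s_t,y_t)$. After $n$ measurements it outputs a function $\hat\theta$ of $s_{n+1}$. These functions are arbitrary measurable maps. They may depend on $t$, $p$, $\kappa$, the noise law, and a random seed of any length. Only the information carried from one measurement to the next is charged.

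Let $n^*(p,\kappa,M)$ be the least $n$ for which some $M$-bit algorithm achieves

$$P\big(L(\hat\theta)\le 5/4\big)\ge2/3$$

for every loss satisfying C.1. Put $\mu=M/(p^2\log\kappa)$.

### B. Basic Form of Algorithm

The algorithm first draws a $p\times p$ standard Gaussian matrix $W$. For $x=(x',x_{p+1})\in R^{p+1}$, define the quadratic form

$$F(x)=(Wx'-x_{p+1}\theta^*)^TH(Wx'-x_{p+1}\theta^*)+x_{p+1}^2 .$$

If $x_{p+1}\ne0$, then $F(x)=x_{p+1}^2L(Wx'/x_{p+1})$, so $F$ can be measured with multiplicative noise. Let $F_i(x)$ be the minimum of $F$ over the first $i$ coordinates with the others fixed, and let $e_i$ be the $i$th unit vector.

Divide the coordinates $1,\dots,p$ into consecutive blocks of size $k$, the last possibly shorter. For $i\ge1$, let $i'$ be the largest multiple of $k$ below $i$. The algorithm uses a solver $S_i(x)$, which approximately minimizes $F$ over the first $i$ coordinates. It also uses an estimator $E_i(x)$ of $F_i(x)$, defined as the mean of $n_1$ measurements of $F$ at the point $S_i(x)$.

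The solver $S_0$ is the identity. For $i\ge1$, the solver $S_i(x)$ uses stored directions $d_{i'+1},\dots,d_i$. It starts from $u=x$ and repeats the following step $n_0$ times:

$$f=E_{i'}(u),\qquad g_a=\frac{E_{i'}(u+\sqrt f\,d_a)-E_{i'}(u-\sqrt f\,d_a)}{4\sqrt f}\quad(i'<a\le i), \tag{2.1a}$$

$$u\leftarrow u-\sum_{a=i'+1}^{i}g_ad_a . \tag{2.1b}$$

It then returns $S_{i'}(u)$.

The directions are built in order. To obtain $d_{i+1}$, compute $S_i(e_{i+1})$, set to zero all coordinates outside the block containing $i+1$, and divide by $\sqrt{E_i(e_{i+1})}$. Finally, the algorithm computes $(x',1)=S_p(e_{p+1})$ and outputs $\hat\theta=Wx'$.

### C. Motivation for the Form of the Recursion

Within a block, the directions are nearly orthonormal for the form $F_{i'}$. Hence (2.1b) is a Newton-type step, with $\sum_a d_ad_a^T$ estimating the inverse of that form on the block. The coupling between blocks is never stored. It is recomputed by the recursive calls, so the exponent of the cost is the number of blocks, about $p/k$.

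Storing all blocks at full precision would take order $pk\log\kappa$ bits. However, after the random change of basis, the blocks cover essentially disjoint parts of the spectrum of $H$. The logarithms of their condition numbers therefore add up to about $\log\kappa$, and all blocks together fit in about $k^2\log\kappa$ bits. This permits $k$ of order $p\sqrt\mu$.

### D. Implementation Aspects

Set $A=\kappa p^{10}$ and $\eta=p^{-2}$. Take $n_0$ to be a sufficiently large constant multiple of $\log A$. The value of $n_1$ is given in the proof of Theorem 2.

*1) Basis:* Round the entries of $W$ to multiples of $p^{-5}$.

*2) Iterates:* Inside $S_i(x)$, round the coordinates $i'+1,\dots,i$ of $u$ and of $u\pm\sqrt f\,d_a$ to multiples of $A^{-3}\|x\|$. Only these coordinates are stored by this call. Scalars are kept to $O(\log A)$ significant bits.

*3) Directions:* Before building the block that follows coordinate $i'$, compute and store $\tau=\sum_aE_{i'}(e_a)$, where $a$ ranges over the block. Store the entries of its directions as integer multiples of $\eta/\sqrt{k\tau}$, using variable-length integers.

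*4) Measurements:* If $x_{p+1}=0$, replace it by $A^{-2}\|x\|$ when measuring $F(x)$. Running sums are kept to $O(\log(An_1))$ bits. The algorithm stops with an arbitrary output if its storage overflows or an estimate is not positive.

## III. Lower Bound

The lower bound requires that one measurement not reveal a very small relative change in the loss.

- C.3: For all $a>0$, the total variation distance between the laws of $\xi_t$ and $a\xi_t$ is at most $K|\log a|$.

*Comments on C.3:* The condition holds for squared Gaussian errors and for Gaussian relative errors (Appendix B). The theorem allows $K$ to be as large as $M$, so the noise may be very small.

*Theorem 1—Lower Bound:* Fix $\delta\in(0,1]$. There are positive constants $c,\mu_0,p_0$, depending only on $\delta$, with the following property. Let C.1–C.3 hold, and suppose that

$$p\ge p_0,\qquad M\ge\max\{p^{2+\delta},\,p\log\kappa,\,K\},\qquad\mu\le\mu_0 .$$

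Then

$$n^*(p,\kappa,M)\ge M^{c/\sqrt\mu}. \tag{3.1}$$

The bound already holds for losses with $L(0)=2$, for which the task is to reduce the initial excess loss by a factor of four.

The hard losses have about $1/\sqrt\mu$ levels of widely separated curvature. A level affects the measurements only at points that nearly minimize all stiffer levels. At any time, the memory can hold substantial information about at most a quarter of the levels. Progress on a level that is not held requires its digits to be learned again, a few at a time, and each group of digits requires fresh progress on the preceding level. These costs multiply.

## IV. Upper Bound and Efficiency Analysis

### A. Cost of the Nested Algorithm

The upper bound uses a moment condition in place of C.3.

- C.4: $E\xi_t=1$ and $\operatorname{var}(\xi_t)\le\sigma^2$.

*Theorem 2—Upper Bound:* Let C.1, C.2, and C.4 hold. There are constants $C,p_0$, depending only on $\sigma$, such that, if $p\ge p_0$, $\kappa\ge3$, and $M\ge C(p\log\kappa+p^2\log p)$, then

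$$n^*(p,\kappa,M)\le(p\log\kappa)^{C(1+1/\sqrt\mu)}. \tag{4.1}$$

The bound is attained by the algorithm of Section II.

### B. Efficiency Analysis

*Corollary—Sharp Tradeoff:* Fix $\delta\in(0,1]$ and a noise law satisfying C.3 and C.4. Let C.1 and C.2 hold, and let $p$ be large. The constants below depend only on $\delta$ and the noise law.

a) If $\max\{p^{2+\delta},Cp\log\kappa\}\le M\le\mu_0p^2\log\kappa$, then

$$\log n^*=\Theta\big(\mu^{-1/2}\log(p\log\kappa)\big).$$

b) Along a sequence with $p\to\infty$ and $\log\kappa\ge p^\delta$, the cost $n^*$ is bounded by a polynomial in $p$ and $\log\kappa$ for all large $p$ if and only if $\liminf\mu>0$.

c) If $\log\kappa\ge p^{1+\delta}$ and $M=rp\log\kappa$ with $C\le r\le\mu_0p$, then

$$n^*=(p\log\kappa)^{\Theta(\sqrt{p/r})}.$$

Part c) applies to any method that keeps $r$ vectors with $O(\log\kappa)$ bits per entry. This includes limited-memory quasi-Newton methods and Hessian estimates of bandwidth or rank $r$. Iterate averaging, momentum, and diagonal scaling have bounded $r$. For them, in the range of part c), the worst-case cost is at least $\exp\{c\sqrt p\,\log(p\log\kappa)\}$, however the gains and perturbations are chosen. With storage of the order of the full Hessian, the same problems have polynomial cost.

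Part b) shows that the precision of the stored matrix matters as much as its number of entries. In that range, keeping all $p^2$ entries with $o(\log\kappa)$ bits each does not give polynomial cost.

## V. Concluding Remarks

For severely ill-conditioned quadratic losses with multiplicative noise, storage comparable to the Hessian recursion of [15] is necessary for a cost polynomial in $p$ and $\log\kappa$. If only a small fraction $\mu$ is available, then, in the range of the corollary, the degree of the best polynomial has order $1/\sqrt\mu$.

The constants in the exponents have not been optimized. The nested algorithm serves to establish the tradeoff, and we make no claim about its practical performance or about the cost of the specific recursion in [15]. The lower bound concerns loss measurements. Its proof uses the fact that a measurement is a scalar, and it does not establish the same exponent for stochastic gradient measurements.

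## Appendix A: Proofs of Results in Sections III and IV

### Proof of Theorem 1

Throughout, $p$ is large and $\mu$ is small in terms of $\delta$. Set

$$k=\lceil600p\sqrt\mu\,\rceil,\qquad J=\lfloor p/k\rfloor-1,\qquad R=\lfloor k/640\rfloor,\qquad G=\kappa^{1/(4J)},\qquad\Gamma=M^J,$$

$$Q=\Big\lfloor\frac{\log G}{\log\Gamma}\Big\rfloor,\qquad\ell=\lceil\log_2J\rceil+2,\qquad\beta=M^{\delta/5},\qquad D=\frac{kR\log G}{16}.$$

Since $\mu\ge1/p$, we have $k\ge600\sqrt p$, $R\ge k/1280$, and $J\le\sqrt p$. Also $1/1300\le J\sqrt\mu\le1/600$, and we choose $\mu_0$ so that $J\ge20/\delta$. Next,

$$\frac{\log G}{\log\Gamma}=\frac{\log\kappa}{4J^2\log M}\ge\frac{M}{p^2\log M}\ge\frac{M^{\delta/3}}{\log M}.$$

Together with $k^2\log\kappa\ge360000M$, this gives

$$\lfloor Q/\ell\rfloor\ge\beta,\qquad G\ge\Gamma^{10},\qquad D\ge4M/J\ge p. \tag{A1}$$

Consider a successful $M$-bit algorithm with $n$ measurements, and let $N=k\ell(n+1)$. We will show that $N\ge\beta^{J/2}=M^{\delta J/10}$. Since $k\ell\le M/2$, this gives $n\ge M^{\delta J/20}$, which proves (3.1). Suppose, to the contrary, that $N<\beta^{J/2}$. Then $N\le\Gamma^{1/10}$.

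The proof has five parts. The first two construct the losses and a measure of progress. The third bounds the number of levels held in memory, the fourth treats a level that is not held, and the fifth counts the measurements.

*Part 1 (the losses):* Split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(J+1)}$. The first $J$ blocks have size $k$, and the last has size at least $k$. Write $\theta^{(>j)}$ and $\theta^{(\ge j)}$ for the corresponding tails. Let $B_1,\dots,B_J$ be independent matrices with $k$ rows and i.i.d. $N(0,1/p)$ entries, and let $\lambda_j=G^{2(J+1-j)}$ for $0\le j\le J$. For a unit vector $e$, define

$$L(\theta)=1+\sum_{j=1}^J\lambda_j\big\|\theta^{(j)}-B_j\theta^{(>j)}\big\|^2+\big\|\theta^{(J+1)}-e\big\|^2 . \tag{A2}$$

Then $\min L=1$ and $L(0)=2$. Let $\mathcal G$ be the event that $\|B_j\|\le3$ for all $j$. The standard Gaussian norm bound gives $P(\mathcal G)\ge1-Je^{-p/2}$.

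On $\mathcal G$, we have $\|\theta^{(\ge j)}\|\le\|\theta^{(j)}-B_j\theta^{(>j)}\|+4\|\theta^{(>j)}\|$. Hence $\|\theta\|$ is at most $\rho=4^{J+1}$ times the norm of the vector formed by the $J$ residuals and $\theta^{(J+1)}$. It follows that $\vartheta\mapsto L(\rho\vartheta)$ has its minimizer in the unit ball, and that its matrix has eigenvalues in $[1,21\rho^2\lambda_1]$. Since $\lambda_1=\sqrt\kappa=G^{2J}$, this loss satisfies C.1. We apply the algorithm to it and record its points in the unscaled variable $\theta$. The same estimates show that, on $\mathcal G$,

$$\kappa^{-1}\le L(\theta)/(1+\|\theta\|^2)\le\kappa . \tag{A3}$$

Keeping $B=(B_1,\dots,B_J)$ fixed, run the algorithm $k\ell$ times with independent seeds. Arrange the runs in $\ell$ consecutive groups, and let $e$ range over $k$ orthonormal vectors within each group. End each run with one extra measurement at its output, and then reset the state. This is a single $M$-bit process with $N$ steps. Let $L_t$ be the true loss at step $t$.

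*Part 2 (rich intervals):* For $0\le j\le J$ and a time interval $T$, put

$$v_{j,t}=\sqrt{\lambda_j/L_t}\;\theta_t^{(>j)},\qquad X_j(T)=\log\det\Big(I+\frac1N\sum_{t\in T}v_{j,t}v_{j,t}^T\Big).$$

Call $T$ *$j$-rich* if $X_j(T)\ge R\log G$. An interval containing a $j$-rich interval is $j$-rich. Since $Gv_{j,t}$ is a subvector of $v_{j-1,t}$, a $j$-rich interval is also $(j-1)$-rich.

Given $B\in\mathcal G$, Hoeffding's inequality shows that, with probability at least $1-\ell e^{-k/18}$, every group has at least $k/2$ successful runs. A successful output satisfies $L\le5/4$ and $\|\hat\theta^{(J+1)}-e\|\le1/2$.

Suppose a group has $m\ge k/2$ successes. The last blocks of their outputs form a matrix that differs from one with orthonormal columns by at most $\sqrt m/2$ in Frobenius norm. The difference has at most $4m/9$ singular values above $3/4$. The matrix itself therefore has at least $k/4$ singular values that are at least $1/4$. For this group,

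$$X_J\ge(k/4)\log\big(G^2/(20N)\big)\ge R\log G .$$

Thus, with probability $1-o(1)$, the process contains $\ell$ disjoint $J$-rich intervals.

*Part 3 (few levels are held):* In this part and the next, condition on the seeds. The bounds will be uniform in them. Define

$$\pi_{t,j}(s)=P(s_t=s\mid B_1,\dots,B_j),\qquad\iota_j(t)=\log\frac{\pi_{t,j}(s_t)}{\pi_{t,j-1}(s_t)} .$$

Say that level $j$ is *held* at time $t$ if $\iota_j(t)>D$.

Since $Ee^{-\iota_j(t)}\le1$, we have $P(\iota_j(t)<-\log\Gamma)\le1/\Gamma$. Since there are at most $2^M$ states, $P(\pi_{t,0}(s_t)<2^{-M}/\Gamma)\le1/\Gamma$. Also $\sum_j\iota_j(t)\le-\log\pi_{t,0}(s_t)$. Outside an event of probability $N(J+1)/\Gamma=o(1)$, the sum of $\iota_j(t)$ over the held levels is therefore at most

$$M\log2+(J+1)\log\Gamma\le M$$

for every $t$. By (A1), at most $J/4$ levels are then held at any time.

*Part 4 (a level that is not held):* Fix $j\in\{1,\dots,J\}$ and a time $t_0$. Let $\mathcal E$ be the event that some interval $[t_0,t_1]$ is $j$-rich but does not contain $Q$ disjoint $(j-1)$-rich intervals. We claim that

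$$P\big(\mathcal G\cap\mathcal E\cap\{\iota_j(t_0)\le D\}\big)\le2NK/\Gamma+e^{-D}. \tag{A4}$$

The idea is to reproduce the process from a short message, and to show that the reproduced points would carry too much information about $B_j$.

*a) The encoded run.* Fix $B\in\mathcal G$ and the state $s$ at time $t_0$. Put $z_t=\sqrt{\lambda_j}\,\theta_t^{(\ge j)}$ and write

$$L_t=a_t+z_t^T\Phi z_t,$$

where the last term collects levels $j,\dots,J$ of (A2). Then $\Phi\ge0$ and $\|\Phi\|\le20$. The number $a_t$ is positive and is determined by $t$, $\theta_t$, and $B_{<j}=(B_1,\dots,B_{j-1})$.

Call a number $\hat L_t$ *accurate* if $|\hat L_t-L_t|\le L_t/\Gamma$. In the encoded run, the algorithm starts from $s$ and receives $\hat L_t\xi_t$ in place of $L_t\xi_t$. The accurate values $\hat L_t$ are defined below and do not depend on the current or future noise. An encoder who knows $B$ writes a message. From this message, a decoder who knows only $s$, $B_{<j}$, and the noise sequence can reproduce all $\theta_t$ and $\hat L_t$. Put $\bar z_t=z_t/\sqrt{\hat L_t}$, so that $\bar z_t^T\Phi\bar z_t\le2$.

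Cut time, starting at $t_0$, into *pieces*, each ending as soon as it is $(j-1)$-rich. The encoder records the end of each piece. At the first time $t_1$ for which $[t_0,t_1]$ is $j$-rich, it records only $t_1$ and an accurate $\hat L_{t_1}$, and stops. It also stops after $Q$ complete pieces or at time $N$. On $\mathcal E$, it stops by the first rule.

At the start of each piece, set

$$Z=I+\frac1N\sum\bar z_t\bar z_t^T,\qquad\tilde\Phi=Z^{1/2}\Phi Z^{1/2},$$

where the sum is over all earlier steps since $t_0$. The decoder knows $Z$, and

$$\|\tilde\Phi\|\le\operatorname{tr}(\Phi Z)\le22p .$$

During the piece, both parties maintain a list of linearly independent vectors $u_1,\dots,u_r$, initially empty. They also maintain numbers $\phi_{ab}$ within $\Gamma^{-4}$ of $u_a^T\tilde\Phi u_b$. Let $\Pi$ be the orthogonal projection onto the span of the list.

At step $t$, expand $\Pi Z^{-1/2}z_t=\sum_a\alpha_au_a$. The default value of $\hat L_t$ is $a_t+\sum_{a,b}\alpha_a\alpha_b\phi_{ab}$, and it is used if it is accurate. Otherwise the encoder makes a *correction*, recording $t$ and an accurate $\hat L_t$. With $x_t=Z^{-1/2}\bar z_t$, both parties then perform one of two operations.

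1. *Addition:* If $\|x_t-\Pi x_t\|>\Gamma^{-2}$, append the unit vector in the direction of $x_t-\Pi x_t$.
2. *Exchange:* Otherwise, replace by $\Pi x_t$ the first $u_a$ whose coefficient in $\Pi x_t$ exceeds $\Gamma$ in absolute value.

The encoder also records the numbers $\phi_{ab}$ that involve the new vector. Every listed vector satisfies $u^T\tilde\Phi u\le22p$. Indeed, it is either a unit vector or lies within $\Gamma^{-2}$ of some $x_t$, and $x_t^T\tilde\Phi x_t\le2$.

*b) Length of the message.* We first show that a piece has at most $R$ additions. The span of the list equals the span of the $x_t$ at which additions occurred. Since $Z\ge I$, each corresponding $\bar z_t$ lies at distance more than $\Gamma^{-2}$ from the span of the preceding ones. Also $v_{j-1,t}=G\bar z_t\sqrt{\hat L_t/L_t}$. After $r$ additions, the value of $X_{j-1}$ on the piece is therefore at least

$$r\log\frac{G^2}{2N\Gamma^4}\ge r\log G .$$

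Before its last step the piece is not $(j-1)$-rich, so $r\le R$ throughout.

Next, an exchange is always possible at a correction that is not an addition. If all coefficients of $\Pi x_t$ were at most $\Gamma$ in absolute value, the error of the default value would be at most

$$\hat L_t\big(4\sqrt{22p}\,\Gamma^{-2}+R^2\Gamma^{-2}\big)\le\hat L_t/(2\Gamma)\le L_t/\Gamma .$$

No correction would then have been made.

To count exchanges, consider the volume spanned by the list, taken as 1 for the empty list. Additions preserve it, and each exchange multiplies it by more than $\Gamma$. The list consists of orthonormal vectors and of projections of distinct $x_t$. Thus

$$\sum_au_au_a^T\le2I+2\sum x_tx_t^T\le2N\Big(I+\frac1N\sum x_tx_t^T\Big),$$

where the sums over $t$ run over the piece. The squared volume is the product of the nonzero eigenvalues of the left side. It is therefore at most $(2N)^R\det Z'/\det Z$, where $Z'$ is the value of $Z$ updated through this piece. The piece has at most

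$$\frac R2+\frac{\log(\det Z'/\det Z)}{2\log\Gamma}$$

exchanges.

On $\mathcal E$, these logarithms sum over the pieces to

$$Y=\log\det\Big(I+\frac1N\sum_{t_0\le t<t_1}\bar z_t\bar z_t^T\Big)\le2\log\det\Sigma,\qquad\Sigma=I+\frac1N\sum_{t_0\le t<t_1}\frac{z_tz_t^T}{L_t}.$$

Here we used $\hat L_t\ge L_t/2$ and $\log(1+2x)\le2\log(1+x)$. The trailing block of $\Sigma$, corresponding to $\theta^{(>j)}$, has log-determinant $X_j([t_0,t_1-1])<R\log G$. Its Schur complement is at most

$$[I,-B_j]\,\Sigma\,[I,-B_j]^T\le11I,$$

because $\|[I,-B_j]z_t\|^2\le L_t$. Hence $Y\le2R\log G+2k\log11\le3R\log G$.

There are at most $Q$ pieces, so the number of corrections is at most

$$\frac{3QR}2+\frac Y{2\log\Gamma}\le\frac{3R\log G}{\log\Gamma}.$$

Including the piece ends and the final record, the message has at most $5R\log G/\log\Gamma$ records.

By (A3), an accurate value can be chosen from at most $\Gamma^2$ numbers of the form $(1+\|\theta_t\|^2)(1+1/\Gamma)^i$. Each $\phi_{ab}$ can be chosen from a fixed grid of at most $\Gamma^5$ points. Allowing for its time, its type, and blank records, a record has at most $4N\Gamma^{2+5R}\le\Gamma^{8R}$ possible values. On $\mathcal E$, the message therefore belongs to a fixed set of size at most

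$$\exp(40R^2\log G)\le e^D. \tag{A5}$$

*c) A fixed message rarely fits $B_j$.* Fix $s$, $B_{<j}$, the noise sequence, and any message in this set. The decoder either fails or produces a list $\bar z_t=(o_t,w_t)$, $t_0\le t\le t_1$, where $o_t$ denotes the first $k$ coordinates. This list does not depend on $B_j$. Say that it *fits* if

$$\log\det\Big(I+\frac1N\sum_tw_tw_t^T\Big)\ge\frac R2\log G\qquad\text{and}\qquad\frac1N\sum_t\|o_t-B_jw_t\|^2\le2 .$$

When $\mathcal E$ occurs in the encoded run, the list from the actual message fits. This follows from $w_t=v_{j,t}\sqrt{L_t/\hat L_t}$ and the accuracy of $\hat L_t$.

For a fixed list, Gaussian integration over the $k$ rows of $B_j$ gives

$$E\exp\Big(-\frac p{2N}\sum_t\|o_t-B_jw_t\|^2\Big)\le\det\Big(I+\frac1N\sum_tw_tw_t^T\Big)^{-k/2}.$$

By Markov's inequality and (A1), the list fits with probability at most $e^pG^{-kR/4}\le e^{-3D}$.

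Let $\psi(s,B_1,\dots,B_j)$ be the sum, over all messages in the set, of the probability over the noise that the decoded list fits. By (A5),

$$E\big[\psi(s,B_1,\dots,B_j)\mid B_{<j}\big]\le e^{-2D}\qquad\text{for every }s. \tag{A6}$$

*d) Return to the actual process.* By C.3, for fixed $s$ and $B\in\mathcal G$, the actual and encoded runs can be coupled to agree until the encoder stops, except with probability $2NK/\Gamma$. Therefore

$$P(\mathcal E\mid s_{t_0}=s,\,B)\le2NK/\Gamma+\psi(s,B_1,\dots,B_j).$$

Both $\psi$ and the condition $\iota_j(t_0)\le D$ depend only on $s$ and $B_1,\dots,B_j$. The left side of (A4) is thus at most

$$\frac{2NK}\Gamma+E\sum_s\pi_{t_0,j}(s)\,\mathbf 1\{\pi_{t_0,j}(s)\le e^D\pi_{t_0,j-1}(s)\}\,\psi\ \le\ \frac{2NK}\Gamma+e^DE\sum_s\pi_{t_0,j-1}(s)\,\psi .$$

Conditioning on $B_{<j}$ and applying (A6) proves (A4).

Finally, $NJ(2NK/\Gamma+e^{-D})=o(1)$. So, with probability $1-o(1)$, the following holds for all $j$ and $t$:

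(∗) If level $j$ is not held at time $t$, every $j$-rich interval starting at $t$ contains $Q$ disjoint $(j-1)$-rich intervals.

*Part 5 (counting):* Fix an outcome for which (∗) and the conclusions of Parts 2 and 3 all hold. We prove the following assertion by induction on $j\ge0$.

Suppose that an interval $T$ contains $\ell$ disjoint $j$-rich intervals, and that at each time in $T$ at most $b$ of the levels $1,\dots,j$ are held, where $b\ge0$ is real. Then $|T|\ge\beta^{j-2b}$.

The assertion is trivial if $j\le2b$. Otherwise, order the $\ell$ intervals in time, and let $T_a$ be the smallest interval containing the first $a$ of them. Let $h_a$ be the largest $h$ such that levels $j,j-1,\dots,j-h+1$ are all held throughout $T_a$. Then

$$j>b\ge h_1\ge h_2\ge\dots\ge h_\ell\ge0 .$$

There is an $a<\ell$ with $h_{a+1}\ge h_a/2$. If there were not, we would have $h_{\ell-1}\ge1$ and $h_1\ge2^{\ell-2}\ge J$.

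Put $h=h_a$. Level $j-h$ is not held at some time $t\in T_a$. The interval $T'$ from $t$ to the end of $T_{a+1}$ contains a $j$-rich interval, so it is $(j-h)$-rich. By (∗) and (A1), it contains at least $\beta$ disjoint subintervals, each containing $\ell$ disjoint $(j-h-1)$-rich intervals.

Throughout $T'$, at least $h/2$ of the levels $j-h+1,\dots,j$ are held. Hence at most $b-h/2$ of the levels $1,\dots,j-h-1$ are held at any time in $T'$. The induction hypothesis gives

$$|T|\ge\beta\cdot\beta^{(j-h-1)-2(b-h/2)}=\beta^{j-2b}.$$

Apply the assertion to the whole process with $j=J$ and $b=J/4$. It gives $N\ge\beta^{J/2}$, which is the desired contradiction. Q.E.D.

### Proof of Theorem 2

Constants in $O(\cdot)$ are absolute unless they involve $n_1$, in which case they may depend on $\sigma$. We treat the conditioning of the blocks, the accuracy of the solvers, and the resources, in that order.

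*Part 1 (conditioning):* Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$. Let $V_i$ contain the first $i$ orthonormal eigenvectors, and let $W_i$ contain the first $i$ columns of $W$. Before rounding, $V_i^TW_i$ is a standard Gaussian matrix.

If the smallest singular value of an $i\times i$ matrix is at most $t$, then some column lies within $t\sqrt i$ of the span of the others. For a Gaussian matrix this has probability at most $i^{3/2}t$. Rounding changes $W$ by at most $p^{-4}$ in norm. Hence, with probability $1-o(1)$,

$$\|W\|\le p,\qquad\|(V_i^TW_i)^{-1}\|\le p^3\quad(1\le i\le p). \tag{A7}$$

Assume (A7). The eigenvalues of $F$ then lie in $[A^{-1},A]$. The same is true of each $F_i$ on the coordinates beyond $i$.

Consider a block with coordinates $i_0+1,\dots,i_1$, and let $x$ be supported on it. Any vector $y$ obtained by changing the first $i_0$ coordinates of $x$ satisfies

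$$F(y)\ge h_{i_1}\|V_{i_1}^TWy'\|^2\ge h_{i_1}p^{-6}\|x\|^2 .$$

On the other hand, those coordinates can be chosen, with norm at most $p^4\|x\|$, so that $V_{i_0}^TWy'=0$. This choice gives $F(y)\le2p^{10}h_{i_0+1}\|x\|^2$.

The condition number $\chi$ of $F_{i_0}$ on the block is therefore at most $2p^{16}h_{i_0+1}/h_{i_1}$. Since the eigenvalues are ordered,

$$\sum_{\text{blocks}}\log\chi\le\log\kappa+O\big((p/k)\log p\big). \tag{A8}$$

*Part 2 (accuracy):* Assume for now that every sample mean has relative error at most $\eta$. We prove two statements by induction on $i$, where $C_1$ is an absolute constant and the argument $x\neq0$ vanishes in its first $i$ coordinates.

1. The Gram matrix of $d_{i'+1},\dots,d_i$ for the form $F_{i'}$ is within $1/4$ of $I$ in spectral norm.
2. $F(S_i(x))\le(1+C_1k\eta^2)^{\lceil i/k\rceil}F_i(x)$.

Since $\eta=p^{-2}$, the factor in statement 2 is at most $1+\eta$ for large $p$. It follows that $E_i$ has relative error at most $3\eta$. Statement 2 is trivial for $i=0$.

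Suppose that statement 1 holds for $i$ and statement 2 holds for $i'$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $F_{i'}$. Let $u^*$ minimize $F_{i'}$ over coordinates $i'+1,\dots,i$, starting from $x$, and put $\Delta=u-u^*$. Then

$$|u|^2=F_i(x)+|\Delta|^2 .$$

With exact values, (2.1a) would give $g_a=\langle d_a,\Delta\rangle$. By statement 1, the step (2.1b) would then reduce $|\Delta|$ by a factor of at least four.

All values used in (2.1a) are $O(|u|^2)$, and $\sqrt f$ is comparable to $|u|$. Rounding an iterate changes it by at most $\sqrt{kA}\,A^{-3}\|x\|\le A^{-1}|u|$ in the norm $|\cdot|$. Each $g_a$ therefore has error $O(\eta|u|)$, and

$$|\Delta_{\rm new}|\le\tfrac14|\Delta|+O(\eta\sqrt k\,|u|)\le\tfrac12|\Delta|+O\big(\eta\sqrt{kF_i(x)}\big).$$

Initially $|\Delta|\le A\sqrt{F_i(x)}$. After $n_0$ steps,

$$|\Delta|=O\big(\eta\sqrt{kF_i(x)}\big). \tag{A9}$$

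Thus $F_{i'}(u)\le(1+C_1k\eta^2)F_i(x)$, and the final call to $S_{i'}$ gives statement 2 for $i$.

Now consider $d_{i+1}$. If it starts a new block, it is a multiple of $e_{i+1}$ with squared norm $1+O(\eta)$ for the form $F_i$. Otherwise it is $u/\sqrt{E_i(e_{i+1})}$, where $u$ is the last iterate of $S_i(e_{i+1})$. Its squared norm is again $1+O(\eta)$. Because $u^*$ is orthogonal to the earlier directions of the block, (A9) shows that its inner products with them are $O(\eta\sqrt k)$.

The largest eigenvalue of the block is at most $2\tau$, so rounding a direction changes it by at most $\eta$ in norm. The Gram matrix is therefore within $O(\eta k^{3/2})=o(1)$ of $I$. This proves statement 1 for $i+1$.

Finally, $F_p(e_{p+1})=\min L=1$. Hence $L(\hat\theta)\le1+\eta\le5/4$.

*Part 3 (measurements and storage):* Each call to a solver makes $O(k\log A)$ calls at the next depth, and the depth is at most $\lceil p/k\rceil$. For an absolute constant $C_2$, the total number of sample means is at most

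$$m=3p\,(C_2k\log A)^{\lceil p/k\rceil}.$$

Take $n_1=\lceil160(1+\sigma^2)m/\eta^2\rceil$. Condition on the past at the start of each mean and apply Kolmogorov's inequality. With total failure probability at most $1/10$, all centered partial sums are at most $\eta n_1/4$ times the value being measured. The running sums then fit in the allotted bits. The replacement of a zero last coordinate causes relative error $O(1/A)$. Thus all means have the accuracy assumed in Part 2, and the success probability exceeds $2/3$.

Within $S_i(x)$, Part 2 gives $F_{i'}(u)=O(A\|x\|^2)$. All points used in that call therefore have Euclidean norm $O(A\|x\|)$, and each stored coordinate takes $O(\log A)$ bits. The scale $\|x\|$ is determined by the enclosing calls. One call stores $O(k)$ numbers, so the whole recursion takes $O(p\log A)$ bits. The counters and the running sum also fit within this bound.

A direction has Euclidean norm at most $2/\sqrt{\lambda_{\min}}$, and $\tau\le2k\lambda_{\max}$, where the eigenvalues are those of its block. The stored integers are therefore $O(p^3\sqrt\chi)$. By (A8), all directions together take $O(k^2\log\kappa+pk\log p)$ bits. The matrix $W$ takes $O(p^2\log p)$ bits. The total storage is thus

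$$O(k^2\log\kappa+p\log\kappa+p^2\log p).$$

Choose $k=\min\{p,\lfloor c_1p\sqrt\mu\rfloor\}$ for a sufficiently small constant $c_1>0$. If $C$ is large enough, the hypothesis on $M$ ensures that $k\ge1$ and that the storage is at most $M$. The number of measurements is at most $mn_1=(p\log\kappa)^{O(p/k)}$, which gives (4.1). Q.E.D.

### Proof of Corollary

Under the hypotheses of part a), both theorems apply for large $p$, and $p\log\kappa\le M\le(p\log\kappa)^2$. This proves a). Part c) is the case $\mu=r/p$.

For b), suppose first that $\liminf\mu>0$. Then the hypothesis of Theorem 2 eventually holds, and its exponent is bounded. Suppose instead that $\mu\to0$ along a subsequence, and fix a small $\mu_1>0$. Increasing the storage to $\lceil\mu_1p^2\log\kappa\rceil$ cannot increase $n^*$. Theorem 1, applied with $\delta/2$, then gives

$$n^*\ge(p\log\kappa)^{c/(2\sqrt{\mu_1})}$$

eventually along the subsequence. Since $\mu_1$ is arbitrary, no polynomial bound holds. Q.E.D.

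## Appendix B: Interpretation of Regularity Conditions

Suppose that a linear system with parameter $\theta^*$ is driven by an input $u\sim N(0,H)$ and has independent output noise $w\sim N(0,1)$. The squared prediction error at $\theta$ is

$$y=\big(u^T(\theta-\theta^*)-w\big)^2 .$$

If only this number is reported, and $(u,w)$ is drawn afresh each time, then C.1 and C.2 hold with $\xi_t\sim\chi_1^2$. Condition C.4 holds with $\sigma^2=2$. Differentiating the Gaussian density with respect to its log-variance shows that C.3 holds with $K=1$. The same calculation gives $K=1+1/\sigma$ for $\xi_t\sim N(1,\sigma^2)$.

If $\xi_t$ is lognormal with mean one, then $\log y_t$ equals $\log L(\theta_t)$ plus a known constant and i.i.d. Gaussian noise. The results therefore also describe the smooth unimodal losses $\log L$ under ordinary additive noise.

Theorem 1 does not apply to a quadratic loss with additive noise of fixed variance. In that model, very large perturbations reveal any entry of $H$ to arbitrary precision, so entries can be read again instead of being stored. Under C.2 and C.3, a weak direction of curvature can be seen only from points that are already accurate in the stiff directions. Finding such points repeatedly is the cost that the stored Hessian removes.
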